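# Joint Incoherence Suffices for Adaptive Matrix Completion and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical guarantees for matrix completion assume that the column space is incoherent, that the row space is incoherent, and that the polar factor $UV^T$ has small entries. The third assumption, joint incoherence with parameter $\mu_1$, is known to be superfluous given the other two. We show that under adaptive sampling it can replace them both. Our algorithm exactly recovers an $n\times n$ matrix of rank $r$ from $O(nr\log^3 r+\mu_1^2r\log r)$ entries, which is optimal up to the logarithms of $r$. The bound can be linear in $n$ even when both singular subspaces are maximally coherent. This requires many rounds of adaptivity: there is a class on which our algorithm reads $O(nr\log^3r)$ entries, while every algorithm with $t\le r-2$ rounds must read $\Omega(n^2/t)$. For an arbitrary matrix whose top $r$ ranks are jointly incoherent, we also obtain relative-error approximation from a number of samples linear in $n+\mu_1^2$.

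## 1 Introduction

Outliers in matrix data often affect rows and columns at once. An anomalous host in a network disturbs both a row and a column of the delay matrix, and a ratings matrix has both unusual users and unusual items. Such a matrix can have low rank although neither singular subspace is incoherent, and the standard theory of matrix completion then asks us to observe all of it.

That theory began with three assumptions: incoherence of the column space $U$, incoherence of the row space $V$, and a *joint* incoherence condition on the entries of $UV^T$ [7, 23]. Chen [8] removed the third. Krishnamurthy and Singh [19, 20] showed that adaptive sampling also removes the second. They point out that some assumption must remain, since no method can quickly locate the only nonzero entry of a matrix.

We ask which assumption that has to be. Our answer is that one can keep only the joint condition. At the relevant scale it is implied by incoherence of either subspace, and it can hold when both are maximally coherent. We prove the following results.

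1. An adaptive algorithm completes every rank $r$ matrix with joint incoherence $\mu_1$ from $(n+\mu_1^2)r$ samples, up to logarithms of $r$. We give a matching lower bound. The passive guarantee in terms of $\mu_1$ has the product $n\mu_1^2r$ in place of this sum.
2. Near-linear sample complexity on this class requires at least $r-1$ rounds of adaptivity. Under column incoherence, two rounds suffice.
3. The same assumption, placed only on the best rank $r$ approximation of an arbitrary matrix, allows relative-error approximation. Here our dependence on $r$ is polynomial and probably far from optimal.

Section 2 reviews earlier work, Section 3 states the results, Section 4 proves them, and Section 5 lists open problems. One concentration argument is deferred to the appendix.

### 1.1 Preliminaries

Let $X\in\mathbb R^{d\times n}$ with $r\le d\le n$, and let $X_r$ be a best rank $r$ approximation. We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The orthogonal projections onto a subspace $U$ and onto a set of coordinates $Z$ are $\mathcal P_U$ and $\mathcal P_Z$.

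If $A=F\Sigma F'^T$ is a compact SVD, the *polar factor* of $A$ is $\operatorname{pol}(A)=FF'^T$. It satisfies $\langle\operatorname{pol}(A),A\rangle=\|A\|_*$. Throughout, $Q=\operatorname{pol}(X_r)$. Our only incoherence assumption is
$$\|Q\|_\infty^2\le\gamma\triangleq\frac{\mu_1^2r}{dn},\qquad\text{where } 1\le\mu_1^2\le dn/r.\tag{1}$$
Let $\mathcal X(r,\mu_1)$ be the set of matrices of rank at most $r$ that satisfy (1).

The coherence of an $r$-dimensional subspace $U\subset\mathbb R^d$ is $\mu(U)=\frac dr\max_i\|\mathcal P_Ue_i\|_2^2$. For a matrix of rank $r$, Cauchy–Schwarz shows that the smallest admissible $\mu_1$ obeys
$$\mu_1^2\le r\,\mu(U)\mu(V)\le n\,\mu(U).\tag{2}$$

Algorithms know $r$ and $\mu_1$ and use exact arithmetic. An algorithm has $t$ *rounds* if it requests entries in $t$ batches, each of which may depend on the earlier answers.

## 2 Related Work

Condition (1) is due to Candès and Recht [7]. Recht [23] showed that $O(nr\mu_1^2\log^2n)$ uniform samples suffice. After Chen's work [8], attention moved to $\mu_0'=\max\{\mu(U),\mu(V)\}$, and the optimal rate $O(nr\mu_0'\log n)$ was recently established [14, 27]. Coherent matrices can be completed if their leverage scores are supplied in advance [9, 15]. With no assumption beyond low rank, one can recover most of the rows and columns [18].

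For adaptive sampling with $\mu(U)\le\mu_0$, Krishnamurthy and Singh [20] proved the bound $O(nr\mu_0\log^2r)$, and Balcan and Zhang [3] removed one logarithm. Ramazanli and Póczos [22] replace coherence by the smallest support sizes $\psi(U),\psi(V)$ of nonzero vectors in the two subspaces. At constant confidence they use
$$O\Big(nr+\min\Big\{\frac{dn\log 2r}{\psi(U)},\ \frac{dnr}{\psi(U)\psi(V)}\Big\}\Big)$$
samples. All of these bounds are vacuous once each subspace contains a standard basis vector.

The closest work is that of Cortinovis and Ying [11], which extends [10] and does allow both subspaces to be coherent. They assume a three-block factorization in which each block is either incoherent on both sides, or incoherent on one side and sparse on the other. They then select spanning rows and columns in two rounds. Their factorization need not be an SVD, so we do not claim that (1) contains their hypothesis. Our assumption involves no sparsity or block structure, and Theorem 3 shows that no two-round method can handle it. Round lower bounds of logarithmic order are known for noisy recovery from general linear measurements [17].

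We use several known ideas.

- Our pivot step is adaptive cross approximation [4], whose partial pivoting rule also uses the last column to choose the next row. Pivoting on random wrong entries appears in [22], and sampling by squared residuals in [12, 13].
- Small entries of $UV^T$ are used to exclude sparse perturbations in robust PCA [6].
- Our testing subroutine combines matrix multiplicative weights [1], bandit-style importance weighting [2] and dyadic merging [5].
- The round lower bound combines pointer chasing [21] with the "rainbow" chain of quantum many-body physics [25].

## 3 Results

### 3.1 Matrix Completion

The algorithm maintains an estimate $\hat X$, with residual $S=X-\hat X$. To *pivot* on an entry with $S_{ij}\neq0$, it reads row $i$ and column $j$ and sets
$$\hat X\leftarrow\hat X+(Se_j)(e_i^TS)/S_{ij}.$$
This makes row $i$ and column $j$ of $S$ zero, and rows and columns that were already zero stay zero. Hence the set $Z$ of nonzero rows of $S$ and the set $Z'$ of nonzero columns can only shrink.

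Each pivot column $Se_j$ lies in the column space of $X$, and vanishes on all earlier pivot rows but not on its own. So the pivot columns are linearly independent, as are the pivot rows, and at most $r$ pivots are possible. Let $u_1,u_2,\dots$ and $v_1,v_2,\dots$ be their Gram–Schmidt orthonormalizations. The current spans $\hat U$ and $\hat V$ contain the column and row spaces of $\hat X$.

The task is to find the next wrong entry, and there are two cases. If $\hat U$ has substantial weight on $Z$, then rows sampled according to $\hat U$ expose an error, and similarly for $\hat V$. Otherwise $S$ is nearly orthogonal to $\hat X$ on both sides. It then behaves like part of the SVD of $X$ and correlates with $Q$. Since $Q$ is flat, $S$ has many nonzero entries, and uniform sampling finds one.

Set $\ell=\lfloor\log_2r\rfloor+1$, $\lambda=\log(8r^3/\delta)$ and $K=\lceil\log_2(4r/\delta)\rceil$. Let $D_k=\{k-2^a+1,\dots,k\}$, where $2^a$ is the largest power of two dividing $k$. If $4\gamma\ge1$ we read all $dn\le4\mu_1^2r$ entries. Otherwise we run Algorithm 1.

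> **Algorithm 1: Completion**
>
> 1. Observe $K$ independent sets $\Omega_1,\dots,\Omega_K$, each containing every entry independently with probability $4\gamma$. Start with $\hat X=0$ and an empty queue.
> 2. While the queue is nonempty, remove one audit and run it to completion.
> 3. *Search.* Find the least $h$ such that $\hat X$ is wrong somewhere on $\Omega_h$. Pivot on the lexicographically first such entry and go to step 2. If there is no such $h$, return $\hat X$.
>
> When the $k$th pivot is made, in either step, add to the queue a row audit of $[u_j]_{j\in D_k}$ and a column audit of $[v_j]_{j\in D_k}$.
>
> **Row audit** of $W\in\mathbb R^{d\times k}$, with orthonormal columns and rows $w_i^T$. (A column audit is the transpose.)
>
> Start with $H=0\in\mathbb R^{k\times k}$ and $t=f=0$. While $t<200\ell(k\lambda+f)$:
>
> 1. Put $\Gamma=e^H/\operatorname{tr}e^H$ and $p_i=\frac12w_i^T(\Gamma+I/k)w_i$. Draw $i\sim p$, read row $i$, and increase $t$ by one.
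> 2. If $\hat X$ is wrong in this row, pivot on its first wrong entry, increase $f$ by one, and add $w_iw_i^T/(2kp_i)$ to $H$.

**Theorem 1.** *Let $X\in\mathcal X(r,\mu_1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns $X$ after observing*
$$O\Big(\big(nr\log^2(2r)+\mu_1^2r\big)\log(2r/\delta)\Big)$$
*entries. It uses $O(r\log^2(2r)\log(2r/\delta))$ rounds.*

The bound involves neither a condition number nor a logarithm of the dimension. By (2), it gives $O(nr(\mu_0+\log^22r)\log(2r/\delta))$ under column incoherence. This is within a factor $\log^22r$ of [3], and matches it when $\mu_0\ge\log^22r$.

The same bound holds on a larger class. Suppose the singular vectors split as $U=[U_1,U_2]$ and $V=[V_1,V_2]$, where $\mu(U_1),\mu(V_2)\le\mu_0$ and $U_2,V_1$ are arbitrary. Then $\mu_1^2\le2n\mu_0$, although $U$ and $V$ may both contain standard basis vectors. Condition (1) also admits matrices with essential rows that have only one or two nonzero entries, as Section 4.3 shows. Uniform sampling almost never sees those entries, yet Algorithm 1 finds them.

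### 3.2 Necessary Conditions for Matrix Completion

Say that an algorithm *completes* a class if it recovers each member with probability at least $2/3$. Standard arguments show that both terms of Theorem 1 are needed.

**Theorem 2.** *If $\mu_1\ge2$, every adaptive algorithm that completes $\mathcal X(r,\mu_1)$ from $M$ entries has $M\ge(n+\mu_1^2)r/14$.*

Under column incoherence, one can read random rows and then $r$ columns forming a basis on those rows [10]. No such shortcut exists here.

**Theorem 3.** *Let $d\ge4r$, $\mu_1^2r\ge4n$ and $1\le t\le r-2$. Every $t$-round algorithm that completes $\mathcal X(r,\mu_1)$ from $M$ entries has*
$$M\ge\frac{dn}{48\,t}.$$

For example, fix $r\ge3$ and take $d=n$ and $\mu_1^2r=4n$. Then $O(n)$ adaptive samples suffice, but an algorithm with $r-2$ rounds must read a constant fraction of the matrix. In this regime $2r+1$ rounds are enough (see the end of Section 4.1), so the required number of rounds is determined up to a factor of about two.

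### 3.3 Low Rank Approximation

Now let $X$ be arbitrary. We use the same two cases, but replace pivots by small stochastic updates. Given $\epsilon,\tau\in(0,1)$, set $\theta=\epsilon/40$, $p=\min\{1,4\gamma/\theta^2\}$, $T=\lceil r^8\theta^{-12}\rceil$ and $\eta=T^{-1/2}$.

> **Algorithm 2: Approximation**
>
> Start with $\hat X=0$ and run $\lceil\log_2(1/\tau)\rceil$ epochs. In each epoch, set $L=\hat X$, take a number of steps drawn uniformly from $\{0,\dots,T-1\}$, and then set $\hat X=L_r$.
>
> In a step, write $R=X-L$ and make one of three moves, each with probability $1/3$:
>
> 1. Let $u$ be uniform among the top $r$ left singular vectors of $L$, and update along $u$.
> 2. Make move 1 on the transposed matrices.
> 3. Observe each entry with probability $p$, and pick an observed entry $(i,j)$ with probability proportional to $R_{ij}^2$. Read column $j$ and update along $u=Re_j/\|Re_j\|_2$. If all observed residuals vanish, put $u=0$ and do nothing.
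>
> To *update along* $u$, draw $i$ with probability $u_i^2$, read row $i$, and add $\eta\,u(e_i^TR)/u_i$ to $L$.

**Theorem 4.** *Let $X$ be any matrix satisfying (1). Algorithm 2 returns a matrix of rank at most $r$ with*
$$\mathbb E\|X-\hat X\|_F\le(1+\epsilon)\|X-X_r\|_F+\tau\|X\|_F.$$
*In expectation it observes $O\big(r^8\epsilon^{-12}(n+\mu_1^2r\epsilon^{-2})\log(2/\tau)\big)$ entries.*

Nothing is assumed about $X-X_r$, and no spectral gap is needed. The guarantee of [20] assumes that each column is incoherent, which is incomparable to (1). It has a much better dependence on $r$, but costs $\tau^{-4}$ for additive error $\tau\|X\|_F$, where ours costs $\log(1/\tau)$. Wang and Singh [26] obtain relative-error bounds from adaptive samples under one-sided incoherence assumptions.

## 4 Proofs

### 4.1 Proof of Theorem 1

Call a state of the algorithm *separated* if
$$\|\mathcal P_Z\mathcal P_{\hat U}\|_2\le\tfrac15\qquad\text{and}\qquad\|\mathcal P_{Z'}\mathcal P_{\hat V}\|_2\le\tfrac15.$$
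The initial state is separated, as is any state with $S=0$. We show that every search starts from a separated state, and that many wrong entries disappear for good between two such states. We then deduce that the same sets $\Omega_h$ can serve all the searches.

The first step rests on the following lemma, proved in Appendix A.

**Lemma 5.** *Conditionally on everything before a row audit of $W$, with probability at least $1-\delta/(8r^2)$ the audit ends with $\|\mathcal P_ZW\|_2^2\le1/(25\ell)$. The same holds for column audits, with $Z'$ in place of $Z$.*

Let $\mathcal G$ be the event that every audit meets this bound. There are at most $2r$ audits, so $\mathbb P(\mathcal G^c)\le\delta/(4r)$. Each bound persists, because $Z$ and $Z'$ shrink.

By the binary expansion of $k$, the set $\{1,\dots,k\}$ is a disjoint union of at most $\ell$ of the sets $D_1,\dots,D_k$. When the queue is empty, $\mathcal P_Z\mathcal P_{\hat U}\mathcal P_Z$ is therefore a sum of at most $\ell$ audited terms $\mathcal P_ZWW^T\mathcal P_Z$, and likewise for columns. So on $\mathcal G$, every search starts from a separated state.

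The next lemma is the only place where (1) is used.

**Lemma 6.** *Let states 1 and 2 be separated, where state 2 is reached from state 1 by one or more pivots. Then $S_1$ has at least $1/(4\gamma)$ nonzero entries in the rows $Z_1\setminus Z_2$.*

*Proof.* Put $B=\hat X_2-\hat X_1=S_1-S_2\ne0$ and $Y=X-B=\hat X_1+S_2$. The column space of $B$ lies in $\hat U_2$ and is supported on $Z_1$. Every vector in the column space of $Y$ has the form $u+z$, with $u\in\hat U_1$ and $z$ supported on $Z_2$. For a unit vector $b$ in the column space of $B$, separation gives
$$|b^Tu|\le\tfrac15\|u\|_2,\qquad|b^Tz|\le\tfrac15\|z\|_2,\qquad|u^Tz|\le\tfrac15\|u\|_2\|z\|_2.$$
The last inequality implies $\|u+z\|_2^2\ge\frac45(\|u\|_2^2+\|z\|_2^2)$, so
$$\big(b^T(u+z)\big)^2\le\tfrac2{25}\big(\|u\|_2^2+\|z\|_2^2\big)\le\tfrac1{10}\|u+z\|_2^2.$$
Let $B=F\Sigma F'^T$ be a compact SVD, and let $P,P'$ project onto the column and row spaces of $Y$. We have shown that $\|PF\|_2^2\le1/10$. By symmetry, $\|P'F'\|_2^2\le1/10$.

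Define $G=\operatorname{pol}(Y)+(I-P)FF'^T(I-P')$. Then $\|G\|_2\le1$ and $\langle G,Y\rangle=\|Y\|_*$. Moreover,
$$F^TGF'=(PF)^T\operatorname{pol}(Y)(P'F')+(I-F^TPF)(I-F'^TP'F').$$
In spectral norm, the first term is at most $1/10$ and the second is within $2/10$ of $I$. Hence $\langle G,B\rangle=\operatorname{tr}(\Sigma F^TGF')\ge\frac7{10}\|B\|_*$. Since $\langle Q,X\rangle=\|X\|_*\ge\langle G,X\rangle$ and $\langle Q,Y\rangle\le\|Y\|_*$, we get
$$\langle Q,B\rangle\ge\langle G,X\rangle-\|Y\|_*=\langle G,B\rangle\ge\tfrac7{10}\|B\|_*.$$

Let $B^\circ=(I-\mathcal P_{Z_2})B$. This is exactly the restriction of $S_1$ to the rows $Z_1\setminus Z_2$. Since $B=\mathcal P_{\hat U_2}B$, we have $\|B-B^\circ\|_*\le\frac15\|B\|_*$. If $B^\circ$ has $s$ nonzero entries, then
$$\tfrac12\|B\|_*\le\langle Q,B^\circ\rangle\le\sqrt{\gamma s}\,\|B^\circ\|_F\le\sqrt{\gamma s}\,\|B\|_*.\qquad\square$$

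**Correctness.** Give a search *level* $h\le K$ if it takes its pivot from $\Omega_h$, and level $K+1$ if it finds nothing although $S\ne0$. Let $N_h$ be the number of searches of level $h$. Then $\sum_hN_h\le r$, and the output is wrong exactly when $N_{K+1}=1$.

For the analysis, reveal the bits $\mathbf 1[e\in\Omega_h]$ only as needed. A search runs through $h=1,2,\dots$, and for each $h$ through the support of $S$ in lexicographic order, stopping at the first bit equal to one. That entry becomes a pivot and never returns to the support. The choice of the next bit depends only on $X$, the audit randomness and the bits already revealed. So each new bit equals one with conditional probability $4\gamma$. If $T_h$ is the total number of bits of $\Omega_h$ revealed, it follows that
$$\mathbb EN_h=4\gamma\,\mathbb ET_h.$$

After a search of level greater than $h$, the bits of $\Omega_h$ are known on the whole support of the residual from which that search started. On $\mathcal G$, apply Lemma 6 to the starting states of this search and the next one. If there is no next search, take as state 2 the result of pivoting arbitrarily until $S=0$. Different searches give disjoint row sets $Z_1\setminus Z_2$. Therefore
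$$4\gamma T_h\ge\sum_{h'>h}N_{h'}\qquad\text{on }\mathcal G.$$

Put $a_h=\mathbb E[\mathbf 1_{\mathcal G}\sum_{h'\ge h}N_{h'}]$. The last two displays give
$$a_{h+1}\le\mathbb EN_h\le a_h-a_{h+1}+r\,\mathbb P(\mathcal G^c).$$
Thus $a_{h+1}\le(a_h+\delta/4)/2$, and so $a_{K+1}\le r2^{-K}+\delta/4\le\delta/2$. The output is wrong with probability at most $a_{K+1}+\mathbb P(\mathcal G^c)\le3\delta/4$.

**Sample complexity.** The total size of the sets $\Omega_h$ is binomial with mean $4K\mu_1^2r\ge4K$. It exceeds twice its mean with probability at most $e^{-4K/3}\le\delta/4$.

Sets $D_k$ of equal size are disjoint, so $\sum_{k\le r}|D_k|\le r\ell$. The counters $f$ sum to at most $r$ over all audits. The audits therefore read at most $200\ell(2r\ell\lambda+r)+2r$ rows and columns, and the pivots read at most $2r$ more. Each costs at most $n$ entries and one round. This proves Theorem 1. $\square$

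*Remark.* One can instead follow each pivot by a single batch of $\lceil25r\lambda\rceil$ rows drawn proportionally to $\|\mathcal P_{\hat U}e_i\|_2^2$, together with as many columns drawn from $\hat V$. Pivot if the batch shows an error, and search otherwise. In a state that is not separated, each draw on one of the two sides shows an error with probability at least $1/(25r)$, so the batch misses with probability at most $e^{-\lambda}$. The rest of the proof is unchanged. This variant uses at most $2r+1$ rounds and $O((nr^2+\mu_1^2r)\log(2r/\delta))$ entries.

### 4.2 Proof of Theorem 2

In this proof and the next we draw $X$ from a prior, so it suffices to consider deterministic algorithms.

There are at least $\gamma dn/4=\mu_1^2r/4$ disjoint rectangles of area at least $1/\gamma$. Use column segments of length $\lceil1/\gamma\rceil$ if $1/\gamma\le d$, and groups of $\lceil1/(\gamma d)\rceil$ columns otherwise. Let $X$ be the indicator of a uniformly random one of these rectangles, times a random sign. Then $X\in\mathcal X(r,\mu_1)$. The queries made on the zero matrix meet the rectangle with probability at most $4M/(\mu_1^2r)$, and if they miss it the sign is never seen. The success probability is at most $\frac12+2M/(\mu_1^2r)$, so $M\ge\mu_1^2r/12$.

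Next let $k\in(r/2,r]$ be a power of two, and put $a=\lfloor d/k\rfloor$ and $b=\lfloor n/k\rfloor$. Form $A\in\mathbb R^{k\times n}$ by repeating each column of a Hadamard matrix of order $k$ exactly $b$ times. Form $X$ by repeating each row of $A$ exactly $a$ times. In both steps, pad with zeros. Then $\|Q\|_\infty^2=1/(kab)<4k/(dn)\le\gamma$.

The polar factor is continuous on matrices of a fixed rank. So $X$ stays in the class if we perturb each entry of $A$ by an independent random $\pm\zeta$, for small enough $\zeta>0$. A query reveals at most one of these $kn$ signs, and success with probability above $1/2$ requires $M\ge kn\ge nr/2$. Together the two bounds give $14M\ge(n+\mu_1^2)r$. $\square$

### 4.3 Proof of Theorem 3

We hide a path of single entries, each of which points to the next. A mirror image of the path, built from flat vectors, makes the polar factor flat.

Let $m=t+2$. Let $A$ be the symmetric $m\times m$ matrix with $A_{11}=1$, with $A_{k,k+1}=A_{k+1,k}=\zeta^{2k-1}$ for $k<m$, and with all other entries zero. The next lemma is a form of the concentric pairing described in [25].

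**Lemma 7.** *As $\zeta\downarrow0$, the distance from $\operatorname{pol}(A)$ to the set of diagonal sign matrices tends to zero.*

*Proof.* Direct multiplication gives $A=E\Lambda E^T$. Here $\Lambda$ is diagonal with $\Lambda_{kk}=(-\zeta^2)^{k-1}$, and $E$ is unit lower bidiagonal with $E_{k+1,k}=(-1)^{k-1}\zeta$. Since $E\to I$, the normalized exterior power $\wedge^kA/(\Lambda_{11}\cdots\Lambda_{kk})$ tends to the projection onto $e_1\wedge\dots\wedge e_k$.

Order orthonormal eigenvectors $q_1,\dots,q_m$ of $A$ by decreasing absolute eigenvalue. Then $q_1\wedge\dots\wedge q_k$ is a dominant eigenvector of $\wedge^kA$. So $\operatorname{span}(q_1,\dots,q_k)\to\operatorname{span}(e_1,\dots,e_k)$ for every $k$, and hence $q_kq_k^T\to e_ke_k^T$. Since $A$ is invertible, $\operatorname{pol}(A)=\sum_k\pm q_kq_k^T$. $\square$

**The prior.** Choose powers of two $d'\in(d/4,d/2]$ and $n'\in(n/4,n/2]$. A *flat* vector is a normalized Hadamard column supported on the first $d'$ coordinates of $\mathbb R^d$, or on the first $n'$ coordinates of $\mathbb R^n$. Call the remaining coordinates *hidden*.

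Fix a hidden row $i_1$. Choose $i_2,\dots,i_m$ uniformly at random, so that the odd-numbered indices are distinct hidden rows and the even-numbered ones are distinct hidden columns. Define $F=[f_1,\dots,f_m]$ and $F'=[f_1',\dots,f_m']$ as follows, using fixed and distinct flat vectors:

- for odd $k$, $f_k=e_{i_k}$ and $f_k'$ is flat;
- for even $k$, $f_k$ is flat and $f_k'=e_{i_k}$.

Both matrices have orthonormal columns. So $X=FAF'^T$ has rank $m\le r$ and polar factor $F\operatorname{pol}(A)F'^T$. The matrices $f_kf_k'^T$ have disjoint supports, and their squared entries are less than $4/d\le\gamma$. By Lemma 7, for small enough $\zeta$ every such $X$ belongs to $\mathcal X(r,\mu_1)$.

Expanding $FAF'^T$ shows that $X$ is a fixed matrix plus $t+1$ single entries, which we call *links*. Link $k$ lies where $i_k$ and $i_{k+1}$ cross.

**The bound.** Consider a simulated run, cut off at $M$ queries, in which round $s$ is answered from the fixed matrix plus links $1,\dots,s$ only. By induction, the queries of round $s$ depend only on $i_1,\dots,i_s$. Given these indices, each of the at most $t$ links with $k>s$ is uniform on at least $(d/2-m)(n/2-m)\ge dn/16$ positions.

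The simulated and true runs coincide unless some simulated query in a round $s$ hits a link with $k>s$. This has probability at most $16tM/(dn)$. The simulated output depends only on $i_1,\dots,i_{t+1}$, so it places the last link correctly with probability at most $4/d\le1/3$. Hence $2/3\le16tM/(dn)+1/3$, as claimed. $\square$

### 4.4 Proof of Theorem 4

Fix an iterate $L$, and put $R=X-L$ and $\rho=\|R\|_F$. Let $P,P'$ project onto the top $r$ left and right singular vectors of $L$, and let $\Delta=R-(I-P)R(I-P')$. We first bound the excess error by two quantities, and then show that a step makes progress when either is large.

**Lemma 8.** $\|X-L_r\|_F\le\|X-X_r\|_F+\langle Q,R\rangle+3\sqrt r\,\|\Delta\|_F$.

*Proof.* Let $X_\perp=(I-P)X(I-P')$ and $X'=L_r+X_\perp$, so that $X=X'+\Delta$. Write $\|\cdot\|_{(r)}$ for the Ky Fan norm, the sum of the top $r$ singular values. We have $\|X\|_{(r)}=\langle Q,X\rangle$ and $\langle Q,L\rangle\le\|L_r\|_*$. Therefore
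$$\|X'\|_{(r)}\le\|L_r\|_*+c,\qquad\text{where } c=\langle Q,R\rangle+\sqrt r\,\|\Delta\|_F.$$

The singular values of $X'$ are those of $L_r$ together with those of $X_\perp$. Its top $r$ values arise by exchanging some of the $r$ values $a_j$ of $L_r$ for values $b_j\ge a_j$ of $X_\perp$. By the display, $\sum_j(b_j-a_j)\le c$. The singular values of $X'-X'_r$ are those of $X_\perp$ with each $b_j$ replaced by $a_j$. Thus
$$\|X_\perp\|_F\le\|X'-X_r'\|_F+c\le\|X-X_r\|_F+\|\Delta\|_F+c.$$
Finally, $\|X-L_r\|_F\le\|X_\perp\|_F+\|\Delta\|_F$. $\square$

**Lemma 9.** *If $g=\langle Q,R\rangle\ge\theta\rho>0$, the vector $u$ of move 3 satisfies $\mathbb E\|u^TR\|_2^2\ge g^6/(2^{13}r^4\rho^4)$.*

*Proof.* Obtain $N$ from $R$ by zeroing the entries with $R_{ij}^2>p\rho^2$. If $p=1$ then $N=R$, and otherwise
$$\sum_{i,j}|Q_{ij}(R-N)_{ij}|\le\rho\sqrt{\gamma/p}\le g/2.$$
By Jensen's inequality, a nonzero entry of $N$ is picked with probability at least
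$$\frac{pR_{ij}^2}{R_{ij}^2+p\rho^2}\ge\frac{R_{ij}^2}{2\rho^2}.$$

Put $\beta=g/(4\sqrt r\rho)$ and $J=\{j:\|Ne_j\|_2>\beta\|Re_j\|_2\}$, and let $R_J=R\mathcal P_J$. The columns outside $J$ contribute at most $g/2+\beta\|Q\|_F\,\rho\le3g/4$ to $\langle Q,R\rangle$. Hölder's inequality for Schatten norms then gives
$$g/4\le\langle Q,R_J\rangle\le r^{3/4}\|R_J^TR_J\|_F^{1/2}.$$
Consequently,
$$\mathbb E\|u^TR\|_2^2\ge\sum_{j\in J}\frac{\|Ne_j\|_2^2}{2\rho^2}\cdot\frac{\|R^TRe_j\|_2^2}{\|Re_j\|_2^2}\ge\frac{\beta^2}{2\rho^2}\|R_J^TR_J\|_F^2\ge\frac{g^6}{2^{13}r^4\rho^4}.\qquad\square$$

Given $L$, let $\phi$ be the expectation of $\|u^TR\|_2^2$ over the choice of move and of $u$, with $R^T$ in place of $R$ for move 2. Moves 1 and 2 give $\|\Delta\|_F^2\le\|PR\|_F^2+\|RP'\|_F^2\le3r\phi$. Lemma 9 gives $\langle Q,R\rangle\le\theta\rho+6(r^4\phi\rho^4)^{1/6}$. By Lemma 8,
$$\|X-L_r\|_F\le\|X-X_r\|_F+\theta\rho+6(r^4\phi\rho^4)^{1/6}+3r\sqrt{3\phi}.\tag{3}$$

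In an update, the vector $e_i^TR/u_i$ has mean $u^TR$ and expected squared norm at most $\rho^2$. Condition on the start of an epoch, imagine running all $T$ steps, and index them by $s$. Expanding the square gives
$$\mathbb E\rho_{s+1}^2\le(1+\eta^2)\,\mathbb E\rho_s^2-2\eta\,\mathbb E\phi_s.$$
Since $\eta^2T=1$, we have $\mathbb E\rho_s^2\le3\rho_0^2$ for $s\le T$. Summing over $s$ yields $2\eta\sum_{s<T}\mathbb E\phi_s\le4\rho_0^2$. At the uniformly random stopping step, therefore,
$$\mathbb E\rho^2\le3\rho_0^2,\qquad\mathbb E\phi\le2\rho_0^2/\sqrt T\le2\theta^6r^{-4}\rho_0^2.$$

Take expectations in (3), using $\mathbb E(\phi\rho^4)^{1/6}\le(\mathbb E\phi)^{1/6}(\mathbb E\rho^2)^{1/3}$. This gives
$$\mathbb E\|X-L_r\|_F\le\|X-X_r\|_F+20\theta\rho_0=\|X-X_r\|_F+\tfrac\epsilon2\rho_0.$$
After $k$ epochs the expected error is at most $\|X-X_r\|_F/(1-\epsilon/2)+2^{-k}\|X\|_F$, which proves the error bound. Each step reads at most $pdn+d+n$ entries in expectation, which proves the sample bound. $\square$

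## 5 Discussion

Adaptive completion needs neither singular subspace to be incoherent. A bound on the entries of the polar factor is enough, and on that class the sample complexity is $(n+\mu_1^2)r$ up to logarithms of $r$. The price of this generality is a number of rounds that grows with the rank.

Three questions remain. We do not know the correct power of $\log r$ in Theorem 1. The matrices in Theorem 3 are badly conditioned, and well-conditioned ones may need far fewer rounds. Finally, we have not determined whether Theorem 4 holds with a nearly linear dependence on $r$.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. NIPS, 2016.

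[4] M. Bebendorf. Approximation of boundary element matrices. *Numer. Math.*, 2000.

[5] J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

[6] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[7] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[8] Y. Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2015.

[9] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *JMLR*, 2015.

[10] J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.*, 2013.

[11] A. Cortinovis and L. Ying. A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations. arXiv:2402.13975.

[12] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

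[13] M. A. Gilles and H. Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344.

[14] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[15] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[16] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[17] P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[18] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661.

[19] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. NIPS, 2013.

[20] A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.

[21] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

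[22] I. Ramazanli and B. Póczos. Optimal exact matrix completion under new parametrization. arXiv:2002.02431.

[23] B. Recht. A simpler approach to matrix completion. *JMLR*, 2011.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[25] G. Vitagliano, A. Riera and J. I. Latorre. Volume-law scaling for the entanglement entropy in spin-1/2 chains. *New J. Phys.*, 2010.

[26] Y. Wang and A. Singh. Provably correct algorithms for matrix column subset selection with selectively sampled data. *JMLR*, 2018.

[27] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## Appendix A: Proof of Lemma 5

Let $G_t=W^T\mathcal P_ZW$ after $t$ draws. These matrices decrease in the semidefinite order. Let $\Delta_t$ be the increment of $H$ at draw $t$, and let $\Gamma_t$ be the matrix used for that draw. The probabilities $p_i$ sum to one and satisfy $p_i\ge\|w_i\|_2^2/(2k)$ and $p_i\ge w_i^T\Gamma_tw_i/2$. Hence
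$$0\preceq\Delta_t\preceq I,\qquad\langle\Gamma_t,\Delta_t\rangle\le\frac1k,\qquad\mathbb E_{t-1}\Delta_t=\frac{G_{t-1}}{2k}.$$

We bound $H_t$ from above and from below. By the Golden–Thompson inequality and $e^x\le1+2x$ on $[0,1]$,
$$\operatorname{tr}e^{H_t}\le\big(1+2\langle\Gamma_t,\Delta_t\rangle\big)\operatorname{tr}e^{H_{t-1}}.$$
Only $f$ increments are nonzero, so $\|H_t\|_2\le\log k+2f/k$.

For the other direction we follow the method of [16]. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\log\mathbb E_{t-1}e^{-\Delta_t}\preceq\mathbb E_{t-1}e^{-\Delta_t}-I\preceq-\frac{G_{t-1}}{4k}.$$
By Lieb's inequality and monotonicity of the trace exponential,
$$\Phi_t=\operatorname{tr}\exp\Big(\frac1{4k}\sum_{s<t}G_s-H_t\Big)$$
is a nonnegative supermartingale with $\Phi_0=k\le r$. By Ville's inequality, with probability at least $1-\delta/(8r^2)$ we have $\Phi_t\le e^\lambda$ for all $t$. On that event $\frac t{4k}G_t\preceq H_t+\lambda I$, and so
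$$t\,\|G_t\|_2\le4k\big(\log k+2f/k+\lambda\big)\le8(k\lambda+f).$$
The audit stops with $t\ge200\ell(k\lambda+f)$, which gives $\|\mathcal P_ZW\|_2^2=\|G_t\|_2\le1/(25\ell)$. $\square$

## Appendix B: Standard Inequalities

- **Golden–Thompson.** For symmetric $A$ and $B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- **Lieb** [24, Corollary 3.3]. For fixed symmetric $A$ and random symmetric $Y$, $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Y)$.
- **Ville.** A nonnegative supermartingale satisfies $\mathbb P(\sup_t\Phi_t\ge a)\le\mathbb E\Phi_0/a$.
- **Chernoff.** A binomial variable with mean $m$ exceeds $2m$ with probability at most $e^{-m/3}$.
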